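\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A-\arabic{assumption}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pto}{\overset{\PP}{\longrightarrow}}

\title{Operating Characteristic and Optimal Design of the Adaptive Normalized Matched Filter in Non-Elliptical Clutter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In large dimension and elliptical clutter, the adaptive normalized matched filter (ANMF) built on the regularized Tyler estimator is known to follow Rayleigh and Rice laws. This article determines its false alarm and detection probabilities without postulating a family of clutter distributions. The snapshots are independent and identically distributed, and their number $n$ is proportional to their dimension $N$. We assume that two snapshots are nearly orthogonal, that the population version of the estimator is bounded, and that the corresponding non-adaptive filter has a non-degenerate, uniformly square integrable output. Quadratic forms of a snapshot need not concentrate.

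We prove that training adds to the non-adaptive output a Gaussian term whose variance depends on the cell under test and solves an explicit linear integral equation. If $n>N$ and the clutter has a well-conditioned Tyler scatter matrix, it follows that the Reed--Mallett--Brennan loss $1-N/n$ holds in the limit of light regularization, whatever the distribution. Finally, we estimate the whole operating characteristic from one fit of the estimator per value of the regularization parameter. The resulting design asymptotically meets any fixed false alarm level and maximizes the detection probability, at a given target amplitude, over the threshold and a compact range of that parameter.
\end{abstract}

\section{Introduction}
An adaptive radar detector learns the clutter from a limited number of target-free snapshots, and its designer needs to know what this learning costs. For Gaussian clutter and the sample covariance matrix, Reed, Mallett and Brennan (RMB) \cite{rmb} showed that $n$ snapshots of dimension $N$ retain a fraction close to $1-N/n$ of the output signal-to-clutter ratio. When snapshots are scarce and impulsive, a standard detector is the adaptive normalized matched filter (ANMF) \cite{conte} combined with the regularized Tyler estimator (RTE) \cite{tyler,pascal,ollila}. Its large-dimensional false alarm probability was found by Couillet, Kammoun and Pascal \cite{ckp}, building on \cite{cm}. Kammoun, Couillet, Pascal and Alouini \cite{kcpa} added the detection probability and derived the regularization parameter that maximizes it.

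These results require elliptical clutter, in which cells differ only by a scalar texture. The model already fails when thermal noise is added to compound-Gaussian clutter, a case in which the ANMF is known to lose its false alarm control \cite{vae}. It also excludes mixtures of terrains, intermittent interference and non-Gaussian speckle. The effect can be large. Section~\ref{sec:ex} gives a clutter-plus-noise model in which the Rayleigh threshold set for a level of $10^{-6}$ yields more than $10^{-2}$.

The aim of this work is to find the operating characteristic of the ANMF-RTE without such a model. We take independent and identically distributed (i.i.d.) snapshots with $N/n\to c$. We assume that two snapshots are nearly orthogonal, that the population RTE is bounded, and that the non-adaptive output is non-degenerate and uniformly square integrable. Our main result, Theorem~\ref{th:roc}, states that the adaptive output behaves as the non-adaptive one plus a conditionally Gaussian term. The scalar variance correction of \cite{ckp,kcpa} is replaced by the resolvent of an integral operator acting on functions of the cell.

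Two consequences follow. If $c<1$ and the Tyler scatter matrix is well conditioned, the RMB loss holds for light regularization whatever the distribution. For most steering vectors, so does the entire Gaussian operating characteristic (Theorem~\ref{th:rmb}). Moreover, the outputs of the filter on its own training data, rescaled by a known constant, reproduce the law of the test statistic. This gives an asymptotically optimal choice of threshold and regularization (Corollary~\ref{cor:design}).

Robust scatter estimators have been analyzed beyond the elliptical case by Louart and Couillet \cite{lc} and by Romanov, Kur and Nadler \cite{rkn}. Those works give first-order approximations and rely on the concentration of quadratic forms. Under control of such forms, Louart \cite{louart} obtains a linear equation for products of two resolvents that is akin to ours. A resolvent equation in which each sample keeps its own leverage appears in the work of Niu, Liao, Ling and Mahoney \cite{niu}, with logarithmic oversampling. Sample-dependent equations of this kind were used heuristically by Malzahn and Opper \cite{mo}. On the detection side, Robinson, Malinas and Hero \cite{rmh} treat linear images of i.i.d.\ entries with a random steering vector. None of these works gives the law of the detector in the present setting. Our central limit theorem uses the characteristic function method of Stein and Tikhomirov \cite{tikh}. Its main difficulty is a cross term, which we remove by applying the same identity a second time at a training cell.

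Section~\ref{sec:pb} states the problem, Section~\ref{sec:roc} gives the operating characteristic, and Section~\ref{sec:design} the design. Section~\ref{sec:ex} works out examples. Proofs are in the appendices.

{\it Notations:} $(\cdot)^*$ and $(\cdot)^T$ denote the conjugate transpose and the transpose. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the order on Hermitian matrices $\preceq$. A prime on a random vector marks an independent copy, and $\E_x$ integrates over $x$ only. The arrow $\pto$ denotes convergence in probability, and $Q_1$ is the Marcum function.

\section{Problem Statement}\label{sec:pb}
Let $x,x_1,\dots,x_n$ be i.i.d.\ nonzero vectors of $\mathbb C^N$, whose law may depend on $N$. The detector knows the secondary data $x_1,\dots,x_n$ and a deterministic steering vector $p$ with $\|p\|^2=N$. It observes
\[
y=\frac{a}{\sqrt N}\,p+x,
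\]
and tests $H_0:a=0$ against $H_1:a>0$, with $a$ fixed as in \cite{kcpa}. The RTE is the positive definite solution of
\begin{equation}\label{eq:rte}
\hat C=\rho I+(1-\rho)\frac Nn\sum_{j=1}^n\frac{x_jx_j^*}{x_j^*\hat C^{-1}x_j}.
\end{equation}
The ANMF statistic and its exceedance probability are
\[
\hat T_N(\rho)=\frac{|y^*\hat C^{-1}p|}{\sqrt{y^*\hat C^{-1}y\;p^*\hat C^{-1}p}},\qquad
P_N(\rho,a,r)=\PP\big[\sqrt N\,\hat T_N(\rho)>r\mid x_1,\dots,x_n\big].
\]
Thus $P_N$ is the false alarm probability of the trained detector when $a=0$, and its detection probability when $a>0$.

Our benchmark is the non-adaptive filter that knows the population RTE (see \cite{kcpa2}), that is, the solution $\Sigma=\Sigma(\rho)$ of
\begin{equation}\label{eq:pop}
\Sigma=\rho I+(1-\rho)N\,\E\frac{xx^*}{x^*\Sigma^{-1}x}.
\end{equation}
Define
\[
z=\frac{\Sigma^{-1/2}x}{\|\Sigma^{-1/2}x\|},\qquad v=\frac{\Sigma^{-1/2}p}{\|\Sigma^{-1/2}p\|},\qquad
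m=\sqrt N\,z^*v,\qquad g=\Big(\frac{p^*\Sigma^{-1}p}{x^*\Sigma^{-1}x}\Big)^{1/2}.
\]
To leading order, the scaled statistic of this benchmark is $|m+ag|$. We write $c_N=N/n$ and
\[
\beta=(1-\rho)c_N .
\]

\begin{assumption}\label{a1}
We have $c_N\to c\in(0,\infty)$, and $\rho$ ranges over $\cR=[\rho_0,\rho_1]$ with $\rho_1<1$. For some fixed $\rho_-\in(\max\{0,1-1/c\},\rho_0)$, equation \eqref{eq:pop} has a positive definite solution with $\limsup_N\|\Sigma(\rho_-)\|<\infty$.
\end{assumption}

\begin{assumption}\label{a2}
Let $u=x/\|x\|$. For some integers $q=q_N\ge2$,
\[
\mu_N\triangleq\big(n^2\,\E|u^*u'|^{2q}\big)^{1/q}=o(1/\log n).
\]
\end{assumption}

\begin{assumption}\label{a3}
\[
\lim_{M\to\infty}\limsup_N\sup_{\rho\in\cR}\Big\{\E\big[|m|^2\mathbf 1_{|m|>M}\big]+\PP\big[|m|<1/M\big]+\PP\big[\|x\|^2<N/M\big]\Big\}=0 .
\]
\end{assumption}

Assumption \ref{a1} plays the part of the bounded covariance in \cite{kcpa}. It implies that $\Sigma(\rho)$ exists and is unique for all $\rho\ge\rho_-$.

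In \ref{a2}, $\mu_N$ is a soft maximum of the squared correlations between pairs of snapshots. These are typically of order $1/N$, so the assumption leaves a wide margin. It holds, for instance, when $\sqrt N|u^*u'|$ has a bounded sixth moment. Some condition of this kind is needed. If $x$ is uniform on the $N$ basis vectors, then with probability tending to one some vector is drawn more than $1/\beta$ times, and \eqref{eq:rte} has no solution.

Assumption \ref{a3} concerns only two scalars, $m$ and $\|x\|$. The output $m$ need not be approximately Gaussian, and $\|x\|$ need not have any moment.

\section{Operating Characteristic of the ANMF-RTE: General Clutter Case}\label{sec:roc}
\subsection{Background}
As in the elliptical theory \cite{cm}, the first step replaces the RTE by a sum of independent matrices, here
\[
\hat S=\rho I+\frac{\beta}{1-\beta}\sum_{j=1}^n\frac{x_jx_j^*}{x_j^*\Sigma^{-1}x_j}.
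\]

\begin{proposition}\label{prop:red}
Under \ref{a1} and \ref{a2}, with probability tending to one the RTE exists and is unique for all $\rho\in\cR$. Moreover,
\[
\sup_{\rho\in\cR}\big\|\hat S^{-1/2}\hat C\hat S^{-1/2}-I\big\|\pto0 .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:red}.\end{proof}

This preliminary fact does not determine the error probabilities. They depend on fluctuations of order $N^{-1/2}$ of a bilinear form in $\hat S^{-1}$, to which we now turn.

\subsection{False alarm and detection probabilities}
For a function $f$ of $z$, set
\[
(Kf)(z)=\beta^2n\,\E_{z'}\big[|z^*z'|^2f(z')\big],\qquad
(\tilde Kf)(z)=\beta^2n\,\E_{z'}\big[(z^*z')^2f(z')\big].
\]
Operators of the form $K$ are known as Berezin transforms \cite{berezin}. Equation \eqref{eq:pop} reads $\beta n\,\E zz^*=I-\rho\Sigma^{-1}$, whence
\begin{equation}\label{eq:K1}
(K1)(z)=\beta\,(1-\rho\,z^*\Sigma^{-1}z)\le\beta<1 .
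\end{equation}
The kernel of $K$ is symmetric and $|\tilde Kf|\le K|f|$. Both operators therefore have norm at most $\beta$ on $L^1$, $L^2$ and $L^\infty$, and we may define
\begin{equation}\label{eq:s}
s=\sum_{k\ge1}K^k|m|^2,\qquad \tilde s=\sum_{k\ge1}\tilde K^km^2 .
\end{equation}
In particular $s$ solves $s=K(|m|^2+s)$, and $|\tilde s|\le s$. Given $x$, let $\zeta$ be a centered complex Gaussian variable with $\E[|\zeta|^2\mid x]=s(z)$ and $\E[\zeta^2\mid x]=\tilde s(z)$. Put
\[
\Pi_N(\rho,a,r)=\PP\big[\,|m+\zeta+ag|>r\,\big].
\]

\begin{theorem}[False alarm and detection probabilities]\label{th:roc}
Under \ref{a1}--\ref{a3}, for every fixed $a\ge0$,
\[
\sup_{\rho\in\cR}\ \sup_{r\ge0}\ \big|P_N(\rho,a,r)-\Pi_N(\rho,a,r)\big|\pto0 .
\]
The same holds when both events are intersected with $\{x\in\mathcal E_N\}$, for any deterministic Borel sets $\mathcal E_N$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:clt} and \ref{app:roc}.\end{proof}

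Formula \eqref{eq:s} has a direct reading. A training cell $z'$ with output power $|m(z')|^2$ perturbs the filter, and the cell $z$ feels this perturbation in proportion to $|z^*z'|^2$. The $k$-th term describes the same transfer along a chain of $k$ training cells. The non-Gaussian part of the clutter survives in $m$, while the effect of training is Gaussian within each cell.

\subsection{The Reed--Mallett--Brennan rule}
Training leaves the target term $ag$ unchanged. Its cost in output signal-to-clutter ratio is thus measured by
\[
\ell_N(\rho)=\frac{\E|m|^2}{\E|m+\zeta|^2},
\]
which is defined as soon as $\E|m|^2>0$.

\begin{theorem}\label{th:rmb}
(i) Under \ref{a1}, $\ell_N(\rho)\ge1-(1-\rho)c_N$ for every steering vector.

(ii) Suppose that $c_N\to c\in(0,1)$ and that Tyler's equation, namely \eqref{eq:pop} with $\rho=0$, has a solution of condition number at most a constant $\kappa$. Then \ref{a1} holds for every compact interval $\cR\subset(0,1)$, and
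\[
1-c_N\le\ell_N(\rho)\le1-c_N+(1+\kappa)\rho .
\]

(iii) In the setting of (ii), assume \ref{a2} and that $N/\|x\|^2$ is bounded in probability. Fix $\rho\in(0,1)$ and $a\ge0$. There are subsets $\mathcal V_N$ of the unit sphere, of uniform measure tending to one, with the following property. If $v\in\mathcal V_N$, then with probability tending to one
\[
\sup_{r\ge0}\Big|P_N(\rho,a,r)-\E\,Q_1\big(\sqrt{2(1-c)}\,ag,\ \sqrt{2(1-c)}\,r\big)\Big|\le C_0\rho ,
\]
where $C_0$ depends only on $c$ and $\kappa$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rmb}.\end{proof}

For $a=0$, part (iii) gives the false alarm probability $e^{-(1-c)r^2}$ up to $O(\rho)$. A given steering vector may lie outside $\mathcal V_N$, so a design should not rely on this simplification.

\section{Optimal Design of the ANMF-RTE: General Clutter Case}\label{sec:design}
The function $\Pi_N$ depends on the unknown clutter law, and we need a consistent estimate of it. This turns out not to require an estimate of $K$. Define the scores
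\[
t_j(\rho,a)=\frac{\big|\sqrt N\,x_j^*\hat C^{-1}p+(1-\beta)\,a\,p^*\hat C^{-1}p\big|}{\sqrt{(1-\beta)\;x_j^*\hat C^{-1}x_j\;p^*\hat C^{-1}p}},
\qquad
\hat\Pi_N(\rho,a,r)=\frac1n\sum_{j=1}^n\mathbf 1_{t_j(\rho,a)>r}.
\]
The same matrix $\hat C$ serves for all $j$, and no data are held out. Rescaled training residuals are used in a similar way for ridge regression in \cite{prt}. The known factor $1-\beta$ suffices here because the RTE gives every snapshot the same leverage $\beta$.

\begin{proposition}\label{prop:est}
Under \ref{a1}--\ref{a3}, for every fixed $a\ge0$,
\[
\sup_{\rho\in\cR}\ \sup_{r\ge0}\ \big|\hat\Pi_N(\rho,a,r)-\Pi_N(\rho,a,r)\big|\pto0 .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:roc}.\end{proof}

Fix a level $\eta\in(0,1)$ and a nominal amplitude $a>0$. The design has two steps.
\begin{itemize}
\item For each $\rho$, let $\hat r(\rho)$ be the smallest $r$ with $\hat\Pi_N(\rho,0,r)\le\eta$.
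\item Let $\hat\rho$ maximize $\hat\Pi_N(\rho,a,\hat r(\rho))$ over $\cR$, and declare a target when $\sqrt N\,\hat T_N(\hat\rho)>\hat r(\hat\rho)$.
\end{itemize}

\begin{corollary}\label{cor:design}
Under \ref{a1}--\ref{a3}, $P_N(\hat\rho,0,\hat r(\hat\rho))\pto\eta$ and
\[
P_N(\hat\rho,a,\hat r(\hat\rho))-\sup\big\{P_N(\rho,a,r):\rho\in\cR,\ P_N(\rho,0,r)\le\eta\big\}\pto0 .
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:roc}.\end{proof}

The link with the elliptical design is an exact identity. By \eqref{eq:rte},
\begin{equation}\label{eq:old}
\frac1n\sum_{j=1}^nt_j(\rho,0)^2=\frac{1-\rho\,p^*\hat C^{-2}p/p^*\hat C^{-1}p}{(1-\rho)(1-\beta)} .
\end{equation}
The right-hand side is twice the variance estimate of \cite{ckp,kcpa}. Their threshold therefore fits a Rayleigh law to the scores through the second moment, whereas ours uses the empirical law of the scores.

\section{Analytical Examples}\label{sec:ex}
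\subsection{Conditionally Gaussian clutter}
Let $x\sim\mathcal{CN}(0,\Gamma)$ given a random positive definite matrix $\Gamma$. The possible values of $\Gamma$ need not commute. With $V=\beta^2n\,\E[(|m|^2+s)zz^*]$, set
\[
\sigma_\Gamma^2=\frac{\tr\big[\Gamma\,\Sigma^{-1/2}(Nvv^*+V)\Sigma^{-1/2}\big]}{\tr[\Gamma\Sigma^{-1}]},\qquad
g_\Gamma^2=\frac{p^*\Sigma^{-1}p}{\tr[\Gamma\Sigma^{-1}]} .
\]

\begin{corollary}\label{cor:gauss}
Suppose that $c_N\to c\in(0,\infty)$, that the condition number of $\Gamma$ is at most a constant $\kappa$, and that $N/\tr\Gamma$ is bounded in probability. Then \ref{a1}--\ref{a3} hold for every $p$ and every compact interval $\cR\subset(\max\{0,1-1/c\},1)$. Uniformly in $\rho$ and $r$,
\[
\Pi_N(\rho,a,r)=\E\,Q_1\big(\sqrt2\,ag_\Gamma/\sigma_\Gamma,\ \sqrt2\,r/\sigma_\Gamma\big)+o(1).
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:rmb}.\end{proof}

If $\Gamma=\tau\Gamma_0$ with a scalar texture $\tau$, then $\sigma_\Gamma$ is constant and we recover Rayleigh and Rice laws. With thermal noise, $\Gamma=\tau\Gamma_0+I$, the variance $\sigma^2_\Gamma$ is a ratio of two affine functions of $\tau$.

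For example, take $\Gamma=\tau pp^*/N+I$, where $\tau=M$ with probability $\alpha$ and $\tau=0$ otherwise. By symmetry $p$ is an eigenvector of $\Sigma$. Given $\tau$, the variance of $m$ is then $(1+\tau)\E|m|^2/(1+\alpha M)+o(1)$. By the Cauchy--Schwarz inequality and Appendix~\ref{app:red}, the numerator in \eqref{eq:old} is at most
\[
1-\rho\,p^*\hat C^{-1}p/N=(1-\rho)\E|m|^2+o_{\PP}(1).
\]
The Rayleigh threshold for level $\eta$ thus satisfies $r^2\le\log(1/\eta)\,\E|m|^2/(1-\beta)+o_\PP(1)$. Its false alarm probability is asymptotically at least
\[
\alpha\exp\Big(-\frac{(1+\alpha M)\log(1/\eta)}{(1-\beta)(1+M)}\Big).
\]
For $\eta=10^{-6}$, $\beta=1/2$, $M=1000$ and $\alpha=0.035$, this exceeds $0.012$. The design of Section~\ref{sec:design} has limiting level $\eta$ in the same clutter.

\subsection{Frequency-hopping interference}
Regard the coordinates as frequency bins. Let $x$ have entries of modulus $\sqrt{N/M}$ with independent uniform phases on a band $J_\omega=\{\omega,\dots,\omega+M-1\}$ modulo $N$, and zeros elsewhere. The position $\omega$ is uniform and $M/\log^2N\to\infty$. Assume that the $|p_k|$ lie between two positive constants. For $M\le N/2$, quadratic forms of $x$ do not concentrate.

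Here $\Sigma=I$. Assumption \ref{a2} follows from $\E|u^*u'|^{2q}\le q!/M^q$ with $q=\lceil\log n\rceil$. Given $\omega$, the output $m$ has a bounded fourth moment and is asymptotically circular Gaussian with variance $h(\omega)=M^{-1}\sum_{k\in J_\omega}|p_k|^2$. Hence \ref{a3} holds.

Let $\Delta$ be the averaging matrix with entries $|J_\omega\cap J_{\omega'}|/M^2$. Integration over the phases shows that $K$ acts as $(1-\rho)^2c_N\Delta$ on functions of $\omega$. It also shows that $K|m|^2-Kh$ and $\tilde Km^2$ are $O(1/M)$ in $L^1$. Consequently
\[
\Pi_N(\rho,0,r)=\frac1N\sum_\omega e^{-r^2/\sigma^2(\omega)}+o(1),\qquad \sigma^2=\big(I-(1-\rho)^2c_N\Delta\big)^{-1}h .
\]
Training spreads false alarms from the bands where the target is strong to the neighboring bands.

\section{Conclusion}
Under \ref{a1}--\ref{a3}, we have obtained the large-dimensional law of the ANMF-RTE under both hypotheses without a parametric or elliptical model. The cost of training is governed by the operator $K$ and its companion $\tilde K$. The detector can be calibrated and tuned without estimating either of them.

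The results have limits. The approximation is in absolute error and the level $\eta$ is fixed, so the empirical threshold is useful only when $n\eta$ is large. The population RTE must be bounded, which excludes interference whose eigenvalues grow with $N$. The endpoints $\rho=0$ and $\rho=1$ are not covered. Optimality is established within the ANMF-RTE family, and the best possible detector in such clutter remains to be found.

\appendices
\section{Proof of Proposition \ref{prop:red}}\label{app:red}
In the appendices, $C$ denotes constants that do not depend on $N$ or $\rho$. We use two standard inequalities.
\begin{itemize}
\item (Efron--Stein \cite{blm}.) If $H$ is a function of independent variables and $H_j$ does not depend on the $j$-th one, then $\operatorname{Var}H\le\sum_j\E|H-H_j|^2$.
\item (Freedman \cite{freedman}.) If martingale differences are bounded by $\nu$ and their conditional variances sum to at most $W$, then their sum exceeds $\epsilon$ in modulus with probability at most $2\exp(-\epsilon^2/(2W+2\nu\epsilon/3))$.
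\end{itemize}

\subsection{A comparison principle}
Put $A=\Sigma/\rho$, $\hat A=\hat C/\rho$, $\tilde A=\hat S/\rho$ and $\gamma=\beta/(1-\beta)$. With
\[
\cT(G)=n\,\E\frac{xx^*}{x^*G^{-1}x},\qquad\hat\cT(G)=\sum_j\frac{x_jx_j^*}{x_j^*G^{-1}x_j},
\]
we have $A=I+\beta\cT(A)$, $\hat A=I+\beta\hat\cT(\hat A)$ and $\tilde A=I+\gamma\hat\cT(A)$. Both maps are continuous, nondecreasing and homogeneous of degree one. Call $G\succ0$ a subsolution if $G\preceq I+\beta\cT(G)$, and a supersolution if the reverse inequality holds. The next lemma is the usual argument for monotone scalable maps \cite{yates}.

\begin{lemma}\label{lem:comp}
If a supersolution exists, then $G=I+\beta\cT(G)$ has exactly one positive definite solution. It lies above every subsolution and below every supersolution. The same is true for $\hat\cT$.
\end{lemma}
\begin{proof}
Let $G_-$ be a subsolution, $G_+$ a supersolution, and $\lambda$ the least number with $G_-\preceq\lambda G_+$. If $\lambda>1$, then $G_-\preceq I+\lambda\beta\cT(G_+)\preceq\lambda G_+-(\lambda-1)I$, which contradicts minimality. This gives the comparison, and hence uniqueness. The iteration started at $G_+$ decreases and stays above $I$, so it converges to a solution.
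\end{proof}

By \ref{a1}, there is a constant $L$ such that $I\preceq A(\rho)\preceq LI$ and $\cT(A(\rho))\preceq LI$ for $\rho\ge\rho_-$. Let $\rho_-\le\rho'\le\rho$, with corresponding values $\beta'\ge\beta$ and $L(\beta'-\beta)<1$. Then $A(\rho)/(1-L(\beta'-\beta))$ is a supersolution at $\rho'$, so
\begin{equation}\label{eq:lip}
A(\rho)\preceq A(\rho')\preceq A(\rho)/\big(1-L(\beta'-\beta)\big).
\end{equation}
On $\cR'=[\rho_-,(1+\rho_1)/2]$, the number $\beta$ stays in a compact subset of $(0,1)$ for large $N$. It follows that, for $\rho,\rho'\in\cR'$,
\begin{equation}\label{eq:lip2}
\tilde A(\rho')\preceq e^{C|\rho-\rho'|}\tilde A(\rho).
\end{equation}

\subsection{Moment bounds}
Fix any sequence $\rho=\rho_N\in\cR'$. The matrix $B=n\,\E zz^*$ satisfies $B\preceq LI$ and $A^{-1}+\beta B=I$.

\begin{lemma}\label{lem:mom}
There are $\delta\to0$ and $\nu=o(1/\log n)$ such that, uniformly over unit vectors $w$ and matrices with $\|G\|\le L$,
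\begin{equation}\label{eq:mom}
n\,\E|w^*z|^2\le L,\qquad n\,\E|w^*z|^4\le\delta,\qquad\PP\big[|z^*Gz'|^2>\nu\big]=o(n^{-2}).
\end{equation}
\end{lemma}
\begin{proof}
The first bound is $B\preceq LI$. The matrix $\mathcal M=\E(uu^*)^{\otimes q}$ satisfies $\|\mathcal M\|_F^2=\E|u^*u'|^{2q}=\mu_N^q/n^2$. Hence
\[
\E|w^*u|^{2q}\le\|\mathcal M\|_F,\qquad
\E|u^*Gu'|^{2q}=\tr\big[\mathcal M\,G^{\otimes q}\mathcal M\,(G^*)^{\otimes q}\big]\le\|G\|^{2q}\|\mathcal M\|_F^2 .
\]
Since $I\preceq A\preceq LI$, we get $n\E|w^*z|^{2q}\le(L\mu_N^{1/2})^q$ and $n^2\E|z^*Gz'|^{2q}\le(L^4\mu_N)^q$. Markov's inequality gives the last claim with $\nu=(\mu_N/\log n)^{1/2}$. Splitting at $|w^*z|^2=\mu_N^{1/4}$ gives $n\E|w^*z|^4\le L\mu_N^{1/4}+(L\mu_N^{1/4})^q\to0$.
\end{proof}

We record three consequences of the Cauchy--Schwarz inequality. First, for bounded vectors $w_1,w_2,w_3$ independent of $z$,
\begin{equation}\label{eq:three}
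n\,\E_z|w_1^*z|\,|w_2^*z|\,|w_3^*z|\le C\sqrt\delta .
\end{equation}
Second, for any function $h$,
\begin{equation}\label{eq:frob}
\big\|n\,\E[h(z)zz^*]\big\|_F^2\le n^2\,\E\big[|h(z)|^2|z^*z'|^2\big]\le Ln\,\E|h|^2 .
\end{equation}
Third, let $G$ be a bounded random matrix independent of $z$, and let $\omega$ be a random scalar with $\E[|\omega|^2\mid z]\to0$ uniformly in $z$. Testing against two unit vectors gives
\begin{equation}\label{eq:repl}
\big\|n\,\E[\omega\,zz^*G]\big\|\to0 .
\end{equation}
Both \eqref{eq:frob} and \eqref{eq:repl} also hold with $zz^T$ in place of $zz^*$.

\subsection{Resolvent estimates}
Let
\[
R=A^{1/2}\tilde A^{-1}A^{1/2}=\Big(A^{-1}+\gamma\sum_jz_jz_j^*\Big)^{-1}.
\]
Write $R_j$ and $R_{ij}$ for the same matrix with the indicated samples removed. All these matrices have norm at most $L$. With $e_j=z_j^*R_jz_j-1$ and $\gamma_j=\beta/(1+\beta e_j)\in[1/C,C]$, we have
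\begin{equation}\label{eq:sm}
R=R_j-\gamma_jR_jz_jz_j^*R_j,\qquad\gamma Rz_j=\gamma_jR_jz_j,\qquad\gamma\sum_jR^{1/2}z_jz_j^*R^{1/2}\preceq I .
\end{equation}

\begin{lemma}\label{lem:res}
Let $D$ be deterministic with bounded norm. The following hold, also when one or two samples are removed.

(i) For deterministic unit vectors $w,w'$, the variances of $w^*Rw'$, $w^*RDRw'$ and $w^*RDR^Tw'$ are at most $C\delta$.

(ii) $\|\E R-I\|\to0$.

(iii) $\max_j|e_j|\pto0$.

(iv) Let $f(z)=z^*Dz$ and $\tilde f(z)=z^*D\bar z$. Uniformly over unit vectors $z$,
\[
z^*\E[RDR]z=\sum_{k\ge0}K^kf(z)+o(1),\qquad z^*\E[RDR^T]\bar z=\sum_{k\ge0}\tilde K^k\tilde f(z)+o(1).
\]
\end{lemma}
\begin{proof}
(i) By \eqref{eq:sm}, removing sample $j$ changes each form by at most three terms of size $C|w_1^*z_j||w_2^*z_j|$, where $w_1,w_2$ are bounded and independent of $z_j$. The Efron--Stein inequality and \eqref{eq:mom} give the claim. The same bound shows that removing a sample changes the means by $O(1/n)$.

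(ii) Let $\bar R=\E R$. By \eqref{eq:sm}, $I=A^{-1}\bar R+n\E[\gamma_1z_1z_1^*R_1]$. By (i) and \eqref{eq:repl}, we may replace $\gamma_1$ by $\gamma/(1+\gamma z_1^*\bar Rz_1)$. Thus $\|\bar R-\Phi(\bar R)\|\to0$, where
\[
\Phi(G)=\Big(A^{-1}+n\,\E\frac{\gamma zz^*}{1+\gamma z^*Gz}\Big)^{-1}.
\]
This map is nondecreasing, and $\Phi(\lambda I)=\big(A^{-1}+\beta B/(1-\beta+\beta\lambda)\big)^{-1}$. If the largest eigenvalue $\lambda$ of $\bar R$ exceeds one, then $\Phi(\bar R)\preceq(1-\beta+\beta\lambda)I$, so $(1-\beta)(\lambda-1)\le o(1)$. If the smallest eigenvalue $\lambda$ is below one, then $\Phi(\bar R)\succeq(1-\beta+\beta\lambda)I$, so $(1-\beta)(1-\lambda)\le o(1)$.

(iii) Let $\E_{\le j}$ condition on $z_1,\dots,z_j$, and put $\Delta_j=z_1^*(R_{1j}-R_1)z_1$ for $j\ge2$. Then
\[
z_1^*(R_1-\E R_1)z_1=-\sum_{j\ge2}(\E_{\le j}-\E_{\le j-1})\Delta_j,\qquad0\le\Delta_j\le\min\{L,\gamma|z_1^*R_{1j}z_j|^2\}.
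\]
Split each $\Delta_j$ according to whether it exceeds $\gamma\nu$. By \eqref{eq:mom}, the large parts contribute $o(1/n)$ in $L^1$. The small parts give differences bounded by $\gamma\nu$. Their conditional variances sum to at most $\gamma\nu\sum_j\E_{\le j-1}\Delta_j\le C\nu$, as one sees by integrating over $z_j$ first. Since $\nu\log n\to0$, the inequalities of Markov and Freedman, together with (ii), give $\PP[|e_1|>\epsilon]=o(1/n)$. A union bound concludes.

(iv) Let $H=\E[RDR]$. Substitute $R=I+\beta BR-\gamma\sum_jz_jz_j^*R$ for the left factor and use \eqref{eq:sm}:
\[
H=D\bar R+\beta BH-n\E[\gamma_1z_1z_1^*R_1DR_1]+n\E\big[\gamma_1^2(z_1^*R_1DR_1z_1)z_1z_1^*R_1\big].
\]
By (i), (ii) and \eqref{eq:repl}, we may replace $\gamma_1$ by $\beta$ and $z_1^*R_1DR_1z_1$ by $z_1^*Hz_1$. The two middle terms then cancel, and
\[
H=D+\beta^2n\,\E[(z^*Hz)zz^*]+o(1)
\]
in norm. So $h(z)=z^*Hz$ satisfies $h=f+Kh+o(1)$ uniformly, and \eqref{eq:K1} gives the claim. For $H=\E[RDR^T]$, use $R^T=R_1^T-\gamma_1R_1^T\bar z_1z_1^TR_1^T$ in the right factor. The same steps give $H=D+\beta^2n\E[(z^*H\bar z)zz^T]+o(1)$.
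\end{proof}

\subsection{End of the proof}
The leverages $l_j=\gamma z_j^*Rz_j=\gamma_j(1+e_j)$ satisfy $\max_j|l_j-\beta|\pto0$, and
\[
\tilde A=I+\sum_jl_j\frac{x_jx_j^*}{x_j^*\tilde A^{-1}x_j}.
\]
Take a grid of small step $\epsilon$ in $\cR'$. With probability tending to one, $\max_j|l_j-\beta|\le\epsilon c_N$ at every grid point. For $\rho\in\cR$, choose grid points $\rho'\in[\rho-2\epsilon,\rho-\epsilon]$ and $\rho''\in[\rho+\epsilon,\rho+2\epsilon]$. Then $\tilde A(\rho')$ is a supersolution and $\tilde A(\rho'')$ a subsolution of the sample equation at $\rho$. By Lemma~\ref{lem:comp} and \eqref{eq:lip2}, $\hat A(\rho)$ exists, is unique, and lies between $e^{-C\epsilon}\tilde A(\rho)$ and $e^{C\epsilon}\tilde A(\rho)$. As $\epsilon$ is arbitrary, the proposition follows.

\section{A Central Limit Theorem for the Filter Output}\label{app:clt}
Fix a sequence $\rho=\rho_N\in\cR$. Let $Y=\sqrt N\,z^*Rv$, where $x$ is independent of the training data.

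\begin{lemma}\label{lem:clt}
Assume \ref{a1}--\ref{a3}. Let $\psi=\psi_N$ be measurable, bounded by one, and $1$-Lipschitz in its second argument. Then
\[
\E_x\psi(x,Y)-\E\psi(x,m+\zeta)\pto0 .
\]
\end{lemma}

\subsection{Reduction to bounded inputs}
For a function $\varphi$ of $z$, write $\varphi_j=\varphi(z_j)$ and set
\[
f=\beta n\,\E[z\varphi(z)],\qquad\theta=R\Big(\gamma\sum_jz_j\varphi_j-f\Big),\qquad\xi[\varphi]=z^*\theta .
\]
Since $R-I=-R(\gamma\sum_jz_jz_j^*-\beta B)$, we have $Y=m-\xi[m]$. By \eqref{eq:mom} and \eqref{eq:sm},
\[
\|f\|^2\le Cn\,\E|\varphi|^2,\qquad\|\theta\|^2\le C\sum_j|\varphi_j|^2+C\|f\|^2 .
\]
Therefore $\E|\xi[\varphi]|^2\le C\E|\varphi|^2$.

Let $\zeta[\varphi]$ be the Gaussian variable obtained from \eqref{eq:s} with $\varphi$ in place of $m$. It also satisfies $\E|\zeta[\varphi]|^2\le C\E|\varphi|^2$. Take $\varphi=m\mathbf 1_{|m|\le M}$. The functions $\varphi$ and $m-\varphi$ have disjoint supports. Given $x$, the variable $\zeta[m]$ is thus distributed as an independent sum $\zeta[\varphi]+\zeta[m-\varphi]$. By \ref{a3}, the contributions of $m-\varphi$ to $\xi$ and $\zeta$ vanish in $L^2$ when $N\to\infty$ and then $M\to\infty$.

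We may therefore compare $\xi=\xi[\varphi]$ and $\zeta[\varphi]$ for bounded $\varphi$. Until Section~\ref{sub:end}, $s$ and $\tilde s$ refer to $\varphi$, and constants may depend on $M$. Note that $\|\theta\|+\|f\|\le C\sqrt n$ surely. We write $\theta_j$ and $\theta_{ij}$ for $\theta$ with samples removed and $f$ unchanged. By \eqref{eq:sm},
\begin{equation}\label{eq:upd}
\theta=\theta_j+\gamma_jR_jz_j\,(\varphi_j-z_j^*\theta_j).
\end{equation}

\subsection{An approximate Stein identity}
By \eqref{eq:sm}, $\beta R_jz_j=(1+\beta e_j)\gamma Rz_j$. Hence
\[
\theta-\sum_jR_j\Big(\beta z_j\varphi_j-\frac fn\Big)=-\beta\gamma R\sum_je_j\varphi_jz_j+\frac1n\sum_j(R_j-R)f .
\]
The first term on the right has squared norm at most $C\sum_je_j^2$, whose mean is $o(n)$. The second has norm at most $C\|f\|/n$, because $0\preceq\sum_j(R_j-R)\preceq CI$. The product of the right-hand side with $z^*$ therefore tends to zero in $L^2$.

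Let $G$ be a uniformly bounded function of $z$ and the training data, symmetric in the latter. Let $G_1$ be a uniformly bounded function that does not depend on $z_1$. As $\beta z_1\varphi_1-f/n$ is centered and $\E|z^*R_1f|^2\le C$, we obtain
\begin{equation}\label{eq:stein}
\E[\xi G]=\beta n\,\E\big[(z^*R_1z_1)\,\varphi_1\,(G-G_1)\big]+O\big(\|G-G_1\|_{L^2}\big)+o(1).
\end{equation}
The same proof applies to a training set with one sample removed, with $n-1$ in place of the factor $n$.

\subsection{The characteristic function}
Let $\chi$ be a deterministic function with $|\chi|\le1$, and let $\lambda\in\mathbb C$ be bounded. All estimates below are uniform in $\chi$ and $\lambda$. Put
\[
F=\chi(z)\exp\big(i\,\Re(\bar\lambda\,z^*\theta)\big),
\]
and define $F_1$ and $F_{12}$ in the same way from $\theta_1$ and $\theta_{12}$. Write $k_1=z^*R_1z_1$, $\xi_1=z_1^*\theta_1$ and $U_1=\varphi_1-\xi_1$. By \eqref{eq:upd},
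\[
F-F_1=i\gamma_1F_1\Re(\bar\lambda k_1U_1)+O(|k_1U_1|^2),\qquad\|F-F_1\|_{L^2}=O(n^{-1/2}).
\]
Integrating over $z$ first gives $n\E|k_1|^3|U_1|^2\le C\sqrt\delta$ and $n\E|k_1|^2|e_1U_1|\to0$. So \eqref{eq:stein} yields
\begin{equation}\label{eq:main}
\E[\xi F]=\frac{i\beta^2n}{2}\,\E\Big[\big(\lambda|k_1|^2\varphi_1\bar U_1+\bar\lambda k_1^2\varphi_1U_1\big)F_1\Big]+o(1).
\end{equation}
The next subsection proves that the cross terms vanish:
\begin{equation}\label{eq:cross}
n\,\E\big[|k_1|^2\varphi_1\bar\xi_1F_1\big]\to0,\qquad n\,\E\big[k_1^2\varphi_1\xi_1F_1\big]\to0 .
\end{equation}
We can thus replace $U_1$ by $\varphi_1$ in \eqref{eq:main} and integrate over $z_1$. This produces $z^*R_1DR_1z$ and $z^*R_1\tilde DR_1^T\bar z$, with the bounded matrices
\[
D=\beta^2n\,\E[|\varphi|^2zz^*],\qquad\tilde D=\beta^2n\,\E[\varphi^2zz^T].
\]
We have $z^*Dz=K|\varphi|^2$ and $z^*\tilde D\bar z=\tilde K\varphi^2$. By Lemma~\ref{lem:res}(i) and (iv), the two forms therefore equal $s(z)$ and $\tilde s(z)$ up to $o(1)$ in $L^2$. Consequently
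\begin{equation}\label{eq:ode}
\E[\xi F]=\tfrac i2\,\E\big[(\lambda s+\bar\lambda\tilde s)F\big]+o(1).
\end{equation}

Let $\phi_t(z)=\E[e^{it\Re(\bar\lambda\xi)}\mid z]$ and $\sigma^2=\frac12\big(|\lambda|^2s+\Re(\bar\lambda^2\tilde s)\big)$. Apply \eqref{eq:ode} to $(t\lambda,\chi)$, and its complex conjugate to $(-t\lambda,\bar\chi)$. Taking the supremum over $\chi$ gives
\[
\sup_{0\le t\le1}\E\big|\partial_t\phi_t+t\sigma^2\phi_t\big|\to0 .
\]
Integrating in $t$, we conclude that
\begin{equation}\label{eq:cf}
\E\big|\phi_1-e^{-\sigma^2/2}\big|\to0 .
\end{equation}

\subsection{The cross terms}
The first expression in \eqref{eq:cross} is $\E[\bar\xi_1G]$, where
\[
G=\varphi_1\,n\,\E_z\big[|k_1|^2F_1\big]
\]
is bounded. We apply \eqref{eq:stein} again, with $z_1$ as the cell under test and $z_2,\dots,z_n$ as training data. Put
\[
k=z^*R_{12}z_1,\qquad b=z^*R_{12}z_2,\qquad d=z_1^*R_{12}z_2,
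\]
\[
U=\varphi_2-z_2^*\theta_{12},\qquad\gamma'=\gamma/(1+\gamma z_2^*R_{12}z_2).
\]
Then $k_1=k-\gamma'b\bar d$ and $z^*\theta_1=z^*\theta_{12}+\gamma'bU$. Neither $U$ nor $\gamma'$ depends on $z$ or $z_1$, and $\E|U|^2\le C$.

With $G_2=\varphi_1n\E_z[|k|^2F_{12}]$, we have $G-G_2=\varphi_1(X_1+X_2+X_3)$, where
\begin{align*}
X_1&=n\,\E_z\big[(|k_1|^2-|k|^2)F_{12}\big],\\
X_2&=n\,\E_z\big[(|k_1|^2-|k|^2)(F_1-F_{12})\big],\\
X_3&=n\,\E_z\big[|k|^2(F_1-F_{12})\big].
\end{align*}
By \eqref{eq:mom} and \eqref{eq:three}, $|G-G_2|\le C|d|+C\sqrt\delta\,|U|$, which tends to zero in $L^2$. It remains to show that $n\E[\bar d\,\bar\varphi_2\varphi_1X_j]\to0$ for $j=1,2,3$.

{\it Term $X_1$.} The matrix $D_F=n\E_z[F_{12}zz^*]$ is bounded and independent of $z_1,z_2$. Expanding $|k_1|^2$ gives
\[
|X_1|\le C|d|\big(|z_1^*R_{12}D_FR_{12}z_2|+|z_2^*R_{12}D_FR_{12}z_1|+|d|\big).
\]
Applying \eqref{eq:three} to $z_1$ gives $n\E|dX_1|\le C\sqrt\delta$.

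{\it Term $X_2$.} By \eqref{eq:three},
\[
|X_2|\le C|d||U|\,n\,\E_z\big[|k||b|^2+|b|^3\big]\le C\sqrt\delta\,|d||U| .
\]
Integrating over $z_1$ first gives $n\E|dX_2|\le C\sqrt\delta$.

{\it Term $X_3$.} We expand $F_1-F_{12}=i\gamma'F_{12}\Re(\bar\lambda bU)+O(|bU|^2)$. The remainder contributes at most
\[
Cn^2\,\E\big[|d||k|^2|b|^2|U|^2\big]\le C\sqrt\delta ,
\]
where we integrated over $z_1$ with \eqref{eq:three} and then over $z$.

In the linear part we integrate over $z_2$ first, on which $\varphi_1|k|^2F_{12}$ does not depend. We meet
\[
n\,\E_{z_2}[h\,b\bar d]=z^*Wz_1\qquad\text{and the conjugate of}\qquad n\,\E_{z_2}[h'bd]=z^*W'\bar z_1 ,
\]
where $|h|,|h'|\le C|U|$ and the matrices $W,W'$ are independent of $z,z_1$. By \eqref{eq:frob}, $\E\|W\|_F^2+\E\|W'\|_F^2\le Cn$. The contribution of $W$ is therefore at most
\[
Cn\,\E\big[|k|^2|z^*Wz_1|\big]\le C\big(n\E|k|^4\big)^{1/2}\big(n^{-1}\E\|W\|_F^2\big)^{1/2}\le C\sqrt\delta ,
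\]
and likewise for $W'$. This proves the first limit in \eqref{eq:cross}.

For the second limit, replace $|k_1|^2$ and $|k|^2$ by $k_1^2$ and $k^2$, and $\bar d\bar\varphi_2$ by $d\varphi_2$. In $X_1$ one now meets
\[
n\,\E_z[kbF_{12}]=z_1^TR_{12}^T\big(n\E_z[F_{12}\bar zz^*]\big)R_{12}z_2 ,
\]
whose matrix is again bounded and independent of $z_1,z_2$. The other bounds are unchanged.

\subsection{End of the proof}\label{sub:end}
The second moments of $\xi$ and $\zeta$ are bounded. Smoothing by an independent Gaussian variable and Fourier inversion thus turn \eqref{eq:cf} into convergence to zero of the mean bounded-Lipschitz distance between their laws given $z$. We remove the truncation and use the symmetry of $\zeta$. This gives $\E\psi(x,Y)-\E\psi(x,m+\zeta)\to0$.

It remains to show that $H=\E_x\psi(x,Y)$ concentrates. By smoothing, we may assume that $\psi$ has bounded second derivatives in its second argument. Let $H_1$ be defined with $R_1$ in place of $R$. Taylor's formula and \eqref{eq:sm} give
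\[
|H-H_1|\le C|z_1^*R_1v|\,\big(|z_1^*R_1w|+|z_1^*R_1v|\big).
\]
Here $w=\sqrt N\,\E_x[\omega z]$ for a bounded scalar $\omega$ independent of $z_1$, so $\|w\|\le C$ by \eqref{eq:mom}. The Efron--Stein inequality gives $\operatorname{Var}H\le C\delta$, which proves Lemma~\ref{lem:clt}.

\section{Proofs of Theorem \ref{th:roc}, Proposition \ref{prop:est} and Corollary \ref{cor:design}}\label{app:roc}
\subsection{Regularity of the limit laws}
The variables $m,g,s,\tilde s$ are bounded in probability, uniformly in $\rho$. So is $1/s$, as we now check. Let $\mathcal A=\{|m|^2\ge\epsilon,\ s\le\epsilon^2\}$. Since $s\ge K|m|^2\ge\epsilon K\mathbf 1_{\mathcal A}$,
\[
\epsilon^2\,\PP[\mathcal A]\ge\epsilon\,\E[\mathbf 1_{\mathcal A}K\mathbf 1_{\mathcal A}]=\epsilon\beta^2n\,\big\|\E[\mathbf 1_{\mathcal A}zz^*]\big\|_F^2\ge\epsilon\beta^2\,\PP[\mathcal A]^2/c_N .
\]
Thus $\PP[\mathcal A]\le C\epsilon$, and \ref{a3} gives the claim.

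Let $\mathcal L_\rho$ be the law of $|m+\zeta+ag|$. Along any sequence $\rho_N$, each limit point of $\mathcal L_{\rho_N}$ is a mixture of laws of moduli of non-constant planar Gaussian variables. Every such law has no atom, and its support is a half-line. The limiting distribution function is hence continuous, and strictly increasing wherever it lies in $(0,1)$. By compactness, it suffices to prove Theorem~\ref{th:roc} and Proposition~\ref{prop:est} in L\'evy distance.

\subsection{A fixed sequence of parameters}
We first use $\hat S$ in place of $\hat C$. The scaled statistic is then
\[
\frac{|Y+ag\,v^*Rv|}{\sqrt{\tilde z^*R\tilde z\;v^*Rv}},\qquad\tilde z=z+\frac{ag}{\sqrt N}v .
\]
By Lemma~\ref{lem:res}, it equals $|Y+ag|+o_\PP(1)$. By Lemma~\ref{lem:clt}, its law given the training data is within $o_\PP(1)$ of $\mathcal L_\rho$.

Let $Y_j=\sqrt Nz_j^*R_jv$, and let $g_j$ be the value of $g$ at $x_j$. By \eqref{eq:sm}, the $j$-th score is
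\[
\frac{|(\gamma_j/\gamma)Y_j+(1-\beta)ag_j\,v^*Rv|}{\sqrt{(1-\beta)\,z_j^*Rz_j\;v^*Rv}} .
\]
Both $\gamma_j/\gamma$ and $z_j^*Rz_j$ are $1-\beta+o_\PP(1)$, uniformly in $j$. So it suffices to study the empirical law of the $|Y_j+ag_j|$.

Replacing $R_1$ and $R_2$ by $R_{12}$ changes $Y_1$ and $Y_2$ by $O(n^{-1/2})$ in $L^2$. After this replacement, $\psi(x_1,Y_1)$ and $\psi(x_2,Y_2)$ are independent given $x_3,\dots,x_n$. Their conditional means are $\E\psi(x,m+\zeta)+o_\PP(1)$ by Lemma~\ref{lem:clt}, since removing two samples changes $Y$ by $o_\PP(1)$. Computing the first two moments gives
\[
\frac1n\sum_j\psi(x_j,Y_j)-\E\psi(x,m+\zeta)\pto0 .
\]
The empirical law of the scores is therefore also within $o_\PP(1)$ of $\mathcal L_\rho$.

\subsection{Return to the RTE and uniformity}
Keep $A,R,z,v$ at the parameter $\rho$, and fix a small $\epsilon>0$. By Proposition~\ref{prop:red} and \eqref{eq:lip2}, with probability tending to one,
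\[
A^{1/2}\hat A(\rho')^{-1}A^{1/2}=R^{1/2}(I+E)R^{1/2},\qquad\|E\|\le C\epsilon ,
\]
simultaneously for all $\rho'\in\cR$ with $|\rho'-\rho|\le\epsilon$. The matrix $E$ changes quadratic forms by a factor $1+O(\epsilon)$. It changes the bilinear form by $\Delta(z)=\sqrt Nz^*R^{1/2}ER^{1/2}v$. By \eqref{eq:mom} and \eqref{eq:sm},
\[
\E_z|\Delta(z)|^2+\frac1n\sum_j|\Delta(z_j)|^2\le C\epsilon^2 .
\]
For all these $\rho'$, the conditional law of $\sqrt N\hat T_N(\rho')$ and the empirical law of the $t_j(\rho',a)$ are thus within $\omega(\epsilon)+o_\PP(1)$ of $\mathcal L_\rho$, where $\omega(\epsilon)\to0$ with $\epsilon$.

Applying this to two deterministic sequences shows that $\mathcal L_{\rho'}$ is within $2\omega(\epsilon)+o(1)$ of $\mathcal L_\rho$ whenever $|\rho'-\rho|\le\epsilon$. A finite grid in $\cR$ now proves Theorem~\ref{th:roc} and Proposition~\ref{prop:est}. The statement on $\mathcal E_N$ follows by multiplying the test functions by $\mathbf 1_{\mathcal E_N}(x)$.

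\subsection{Optimality of the design}
Let $r_N(\rho)$ be the smallest $r$ with $\Pi_N(\rho,0,r)\le\eta$. By the regularity of the limit laws, for each small $\epsilon>0$ there is $\epsilon'>0$ such that
\[
\Pi_N(\rho,0,r_N(\rho)+\epsilon)\le\eta-\epsilon',\qquad\Pi_N(\rho,0,r_N(\rho)-\epsilon)\ge\eta+\epsilon'
\]
for all $\rho$ and large $N$. Both $\hat r(\rho)$ and the smallest $r$ with $P_N(\rho,0,r)\le\eta$ therefore equal $r_N(\rho)+o_\PP(1)$, uniformly in $\rho$. By continuity of the limit laws, the false alarm probability tends to $\eta$.

For the same reason, three functions of $\rho$ equal $\Pi_N(\rho,a,r_N(\rho))+o_\PP(1)$ uniformly: the criterion $\hat\Pi_N(\rho,a,\hat r(\rho))$, the achieved power $P_N(\rho,a,\hat r(\rho))$, and the best power at level $\eta$. This proves Corollary~\ref{cor:design}.

\section{Proofs of Theorem \ref{th:rmb} and Corollary \ref{cor:gauss}}\label{app:rmb}
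\subsection{Proof of Theorem \ref{th:rmb}}
Let $h=|m|^2+s$, so that $\E|m+\zeta|^2=\E h$. By symmetry of the kernel, $\E s=\E[Kh]=\E[h\,K1]$. Hence
\[
\ell_N=1-\E[h\,K1]/\E h ,
\]
and (i) follows from \eqref{eq:K1}.

For (ii), let $\Sigma_0$ solve Tyler's equation. Then $\Sigma_0/\lambda_{\min}(\Sigma_0)$ is a supersolution of \eqref{eq:pop} and $\Sigma_0/\lambda_{\max}(\Sigma_0)$ a subsolution. By Lemma~\ref{lem:comp}, $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ for all $\rho\in(0,1)$. So
\begin{equation}\label{eq:K1b}
\beta(1-\kappa\rho)\le K1\le\beta ,
\end{equation}
which gives (ii).

For (iii), draw $v$ uniformly on the sphere. For each $z$, the variable $m$ is asymptotically $\mathcal{CN}(0,1)$. Its values at $z$ and $z'$ are asymptotically independent, because $z^*z'\pto0$. We use the second moment argument of Diaconis and Freedman \cite{df}. It shows that, in probability over $v$, the joint law of $m$ and $N/(x^*\Sigma^{-1}x)$ under $x$ approaches the product of $\mathcal{CN}(0,1)$ and the second marginal. Also $\E_x|m|^2=c_Nv^*Bv\pto1$.

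Next, $s(z)=Nv^*M_zv$ and $\tilde s(z)=Nv^T\tilde M_zv$. Here $M_z$ and $\tilde M_z$ are obtained by applying the series \eqref{eq:s} to the matrix-valued functions $zz^*$ and $\bar zz^*$. Their nuclear norms are at most $\beta/(1-\beta)$, and their spectral norms are at most $C\delta$ by \eqref{eq:mom}. Their squared Frobenius norms are thus $O(\delta)$, and
\[
\E_v\Big|s(z)-\sum_{k\ge1}K^k1(z)\Big|^2+\E_v|\tilde s(z)|^2\le C\delta .
\]
Choose sets $\mathcal V_N$ of measure tending to one on which all these errors, averaged over $x$, tend to zero. For $v\in\mathcal V_N$, Assumption \ref{a3} holds with $\cR=\{\rho\}$, since both the law and the second moment of $m$ converge.

By \eqref{eq:K1b}, $1+\sum_{k\ge1}K^k1=1/(1-c)+O(\rho)+o(1)$ uniformly in $z$. Changing the variance of a circular Gaussian variable of variance at least one by $O(\rho)$ changes its law by $O(\rho)$ in total variation. The argument of \cite{df} also gives the asymptotic independence of $m$ from the pair formed by $N/(x^*\Sigma^{-1}x)$ and $\sum_kK^k1(z)$, neither of which depends on $v$. So, up to $O(\rho)+o(1)$, we may replace $m+\zeta$ by a $\mathcal{CN}(0,1/(1-c))$ variable independent of $g$. Theorem~\ref{th:roc} concludes.

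\subsection{Proof of Corollary \ref{cor:gauss}}
Given $\Gamma$, write $u=\Gamma^{1/2}\omega/\|\Gamma^{1/2}\omega\|$ with $\omega$ uniform on the sphere. Then $\E|w^*u|^{2q}\le q!(\kappa/N)^q$ for every unit vector $w$. This gives \ref{a2} with $q=3$.

For \ref{a1}, fix $\rho>0$ and consider the increasing iteration $A_0=I$, $A_{k+1}=I+\beta\cT(A_k)$. We have
\[
N\le\tr(A_k^{-1}A_{k+1})=\tr A_k^{-1}+(1-\rho)N .
\]
Since $A_k^{-1}\preceq I$, at least $\rho N/2$ eigenvalues of $A_k^{-1}$ are at least $\rho/2$. Thus $u^*A_k^{-1}u\ge\frac{\rho}{2\kappa}\|P\omega\|^2$ for a projector $P$ of rank at least $\rho N/2$, and $\E(u^*A_k^{-1}u)^{-2}\le C$ for large $N$. The Cauchy--Schwarz inequality gives $\cT(A_k)\preceq CI$. The iteration therefore converges to a bounded solution.

Given $\Gamma$, the variable $|m|$ lies between two constant multiples of $\sqrt N|w^*\omega|$ for some unit vector $w$. This proves \ref{a3} and $\E|m|^4\le C$, whence $\E s^2\le C$.

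Finally, $s=z^*Vz$ and $\tilde s=z^*\tilde V\bar z$ with $\tilde V=\beta^2n\E[(m^2+\tilde s)zz^T]$. By \eqref{eq:frob}, $\|V\|_F^2+\|\tilde V\|_F^2\le CN$. The variance formulas for Gaussian quadratic forms then give
\[
s=\frac{\tr[\Gamma\Sigma^{-1/2}V\Sigma^{-1/2}]}{\tr[\Gamma\Sigma^{-1}]}+o_\PP(1),\qquad\tilde s=o_\PP(1),\qquad\frac{x^*\Sigma^{-1}x}{\tr[\Gamma\Sigma^{-1}]}\pto1 .
\]
Given $\Gamma$, the variable $m+\zeta$ is hence asymptotically $\mathcal{CN}(0,\sigma_\Gamma^2)$, and $g=g_\Gamma+o_\PP(1)$. These limits hold along every sequence $\rho_N\in\cR$, which proves the corollary.

\end{document}
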